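# Distributed Batch Multiplication of Matrices with Few Rows: Download Rate, Randomness, and Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants the products $A_sB_s$ of private $C\times D$ matrices and public $D\times E$ matrices from any $k$ of $N$ servers. Any $\ell$ servers may learn at most a fraction $\alpha$ of the private data. Morteza and Chou obtained a download that decreases linearly in $\alpha$ by cutting each private matrix into blocks of rows. We ask whether a long batch can make up for a lack of rows, and show that in general it cannot. We take uniform matrices over a large field, with $E\le D$.

For $C=1$ and a decoder that knows the public matrices, we determine the capacity for all $N,k,\ell,\alpha,D,E$, over all linear and nonlinear schemes. If $N>k$ and $D>E$, the optimal download leaves the straight line at $\alpha=\ell/N$. As $N$ and $D/E$ grow, the download per output symbol tends to $1+\frac{\ell}{k-\ell}(1-\alpha)^{k/\ell}$, whether or not the decoder knows the public matrices. For general $C$, with $N>k$ and $D-E$ large, the capacity at $\alpha=\ell/k$ equals one if and only if $k$ divides $C$. We also show that single rows can force extra randomness at the encoder.

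## I. Introduction

Secure distributed matrix multiplication lets a user outsource products to servers that are slow or curious. When one factor is public and the other must be perfectly hidden from any $\ell$ servers, the best download rate from $k$ responses is $1-\ell/k$ [2], [3].

Morteza and Chou [1] allowed $\ell$ servers to learn a fraction $\alpha$ of a private batch $\mathbf A$. Put
$$\Gamma(w)\triangleq\Big(1+\frac{\ell}{k-\ell}\,w\Big)^{-1},$$
so that $w$ is the part of the download overhead of perfect privacy that is still paid. For $E\le D$ their scheme has rate
$$\Gamma\big([1-k\alpha/\ell]^+\big),\tag{1}$$
and they proved a matching converse for square matrices. We call (1) the *linear law*. It does not involve $N$, and it reaches one at $\alpha=\ell/k$.

Their scheme cuts every private matrix into $k$ or $k-\ell$ blocks of rows. A private input is often a single vector, which cannot be cut in this way. One can still code across the batch, but each input is multiplied by a different public matrix. At $\alpha=0$ coding across the batch loses no rate [3], so the condition on the rows looks harmless. We ask whether it remains harmless when leakage is allowed. Our contributions, all for $E\le D$ and large fields, are:

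(i) We find the capacity for single rows when the decoder knows the public batch $\mathbf B$. It depends on $N$ and on $E/D$. For example, take $N=100$, $k=10$, $\ell=1$ and $D\gg E$. Rate one then requires a leakage of about $91\%$, against $10\%$ in (1). For a decoder without $\mathbf B$ we give bounds that meet as $D/E\to\infty$.

(ii) For $C$ rows and $\ell=1$, we find the capacity with $\mathbf B$ at the decoder up to $O_N(\sqrt{C/D})$. For every $\ell$, if $N>k$ and $D-E$ is large, we show that rate one at $\alpha=\ell/k$ requires $k\mid C$.

(iii) For single rows and $\alpha=0$, we bound the randomness of capacity-achieving schemes with $\mathbf B$ at the decoder. The bounds meet as $N\to\infty$.

### A. Related works

The closest work is [1], whose converse extends the use of Han's inequality by Chang and Tandon [2]. Jia and Jafar [3] noticed that the scheme of [2] needs a divisibility condition, and removed it by cross-subspace alignment over the batch. Batching also improves the download rate of perfectly private homomorphic secret sharing [4]. Leakage has been traded against storage in [5] and against sparsity in [6].

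When servers hold uncoded data blocks, a counting argument shows that each block must be given to $N-k+1$ servers [7], [8]. Ramakrishnan and Wootters [9] showed that repetition is often optimal among linear codes from which a batch of symbols can be read without overhead after erasures. The rate-one endpoint of our trade-off is a statement of this kind, for arbitrary encoders and arbitrary server computations.

### B. Main differences with previous works

The rate converse of [1] uses only how much a coalition knows. We also need to know what form its knowledge takes. Lemma 1 shows that any observation of $\mathbf A$ divides the rows into two groups. The observer can recover the rows of the first group once it sees $\mathbf{AB}$, and it knows almost nothing about the products of the second group. The proof uses the collision estimate of privacy amplification [10], in the multi-source form of [11].

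This lemma attaches an access structure to each row. We bound the download by a count of configurations in that structure, and minimize the count exactly in Lemma 4. That lemma compares successive extension counts, in the spirit of Chao and Yu's entropy proof of Lovász's form of the Kruskal–Katona theorem [12].

Our scheme uses the symmetric placement of coded caching [13] and ramp secret sharing [14]. It adds a normalization of $\mathbf B$ that lets $E$ of the $D$ columns be coded across the batch.

### C. Paper organization

Section II gives the model and Section III the results. Section IV proves the converses and Section V gives the schemes. Section VI lists what remains open. Two lemmas are proved in the appendices.

## II. Problem Statement

**Notation.** Write $[a:b]=\{a,\dots,b\}$, $[a]=[1:a]$, $[x]^+=\max(x,0)$ and $(x)_j=x(x-1)\cdots(x-j+1)$. The symbol $\operatorname{avg}$ denotes a uniform average. Entropies and $\log$ are in base $q$. The symbol $c_N$ denotes a constant that depends only on $N$ and may change from line to line. Throughout,
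$$1\le\ell<k\le N,\qquad E\le D,\qquad \rho\triangleq E/D.$$

**Definition 1.** Let $A_s\in\mathbb F_q^{C\times D}$ and $B_s\in\mathbb F_q^{D\times E}$, $s\in[m]$, and $R\in\mathbb F_q^r$ be independent and uniform. Put $\mathbf A=(A_s)_s$, $\mathbf B=(B_s)_s$ and $\mathbf X=(A_sB_s)_s$. In a *coding scheme*, Server $i\in[N]$ receives a share $Y_i=f_i(\mathbf A,R)$ and returns $Z_i=h_i(Y_i,\mathbf B)$. The functions $f_i$ and $h_i$ are arbitrary.

**Definition 2.** A scheme is *$(\ell,\alpha)$-private* if, for all $\mathcal I,\mathcal L\subseteq[N]$ with $|\mathcal I|=k$ and $|\mathcal L|=\ell$,
$$H(\mathbf X\mid Z_{\mathcal I},\mathbf B)=0\qquad\text{(Recoverability)},\tag{2}$$
$$I(\mathbf A;Y_{\mathcal L})\le\alpha H(\mathbf A)\qquad\text{(Privacy)}.\tag{3}$$
It is *blind* if also $H(\mathbf X\mid Z_{\mathcal I})=0$. Its rate is
$$\Lambda\triangleq\frac{H(\mathbf X\mid\mathbf B)}{\max_{|\mathcal I|=k}\sum_{i\in\mathcal I}H(Z_i)}.\tag{4}$$
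The capacity $\mathsf C(\alpha)$ is the upper limit, as $q\to\infty$, of the supremum of $\Lambda$ over $m$, $r$ and all $(\ell,\alpha)$-private schemes. Restricting to blind schemes defines $\mathsf C^\circ(\alpha)\le\mathsf C(\alpha)$.

Condition (2) gives the public matrices to the decoder, as in [3, Theorem 3]. The schemes of [1] are blind, so all our converses apply to them. The model of [1] also asks that any $k$ shares determine $\mathbf A$. Our schemes satisfy this condition, and our converses do not use it.

## III. Main Results

For $t\in[0:N-k+1]$ define
$$u_t\triangleq1-\frac{\binom{N-t}{\ell}}{\binom N\ell},\qquad w_t\triangleq\frac{\binom{N-t}{k}}{\binom Nk},\qquad \alpha_t\triangleq(1-\rho)u_t+\rho\,\frac\ell k\,(1-w_t).\tag{5}$$
Let $\Omega_\rho$ be the piecewise linear function through the points $(\alpha_t,w_t)$, extended by zero beyond the last point. Define $\Omega_0$ by setting $\rho=0$ in (5).

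**Theorem 1 (Capacity for single rows).** *If $C=1$, then for every $\alpha\in[0,1]$,*
$$\mathsf C(\alpha)=\Gamma(\Omega_\rho(\alpha)),\qquad \Gamma(\Omega_0(\alpha))\le\mathsf C^\circ(\alpha)\le\Gamma(\Omega_\rho(\alpha)).$$

*Proof.* See Sections IV-A and V. ∎

**Corollary 1.** *Let $C=1$.*

*(a) $\mathsf C(\alpha)=1$ if and only if*
$$\alpha\ge\alpha^*\triangleq(1-\rho)\Bigg(1-\frac{\binom{k-1}{\ell}}{\binom N\ell}\Bigg)+\rho\,\frac\ell k.$$

*(b) If $N>k$ and $D>E$, then $\mathsf C(\alpha)$ equals (1) for $\alpha\le\ell/N$ and is strictly smaller for $\ell/N<\alpha<\alpha^*$.*

*(c) As $N\to\infty$ and $D/E\to\infty$ with $k,\ell$ fixed, both capacities tend to $\Gamma\big((1-\alpha)^{k/\ell}\big)$.*

*Proof.* Part (a) holds because $\alpha^*=\alpha_{N-k+1}$.

For (b), consider the probability that a random $j$-set of servers meets a fixed $t$-set. It equals $u_t$ at $j=\ell$ and $1-w_t$ at $j=k$. As a function of $j$ it is concave, and it is linear on $[0:k]$ exactly when $t\le1$. Hence $w_t\ge1-k\alpha_t/\ell$, with equality exactly when $t\le1$. Also $\alpha_1=\ell/N$.

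For (c), if $t/N\to\tau$, then $\alpha_t\to1-(1-\tau)^\ell$ and $w_t\to(1-\tau)^k$. ∎

For instance, let $(N,k,\ell)=(3,2,1)$, $C=E=1$ and $D=2$. The corners are $(0,1)$, $(\frac13,\frac13)$ and $(\frac7{12},0)$, so $\mathsf C^\circ(\frac12)\le\mathsf C(\frac12)=\frac9{10}$. Thus [1, Corollary 1], which gives capacity one for $D\ge E$ and $\alpha\ge\ell/k$, needs the assumption on the rows that is implicit in its coding scheme.

For general $C$, call a vector $d\in[0:C]^N$ a *profile*. For a distribution $\lambda$ on profiles, define
$$\phi_j(\lambda)\triangleq\mathbb E_{d\sim\lambda}\operatorname*{avg}_{|\mathcal J|=j}\min\Big(1,\frac1C\sum_{i\in\mathcal J}d_i\Big),$$
$$\Psi_\rho(\alpha)\triangleq\min_\lambda\Big\{1-\phi_k(\lambda)\ :\ (1-\rho)\phi_\ell(\lambda)+\rho\,\frac\ell k\,\phi_k(\lambda)\le\alpha\Big\}.\tag{6}$$

**Theorem 2 (Several rows).** *For all $C$ and $\ell$, we have $\mathsf C(\alpha)\ge\Gamma(\Psi_\rho(\alpha))$ and $\mathsf C^\circ(\alpha)\ge\Gamma(\Psi_0(\alpha))$. If $\ell=1$, then*
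$$\mathsf C(\alpha)\le\Gamma(\Psi_\rho(\alpha))+c_N\sqrt{C/D}.$$

**Theorem 3 (Divisibility).** *Let $N>k$. There is $D_0=D_0(N,C)$ such that, whenever $D-E\ge D_0$, we have $\mathsf C(\ell/k)=1$ if and only if $k$ divides $C$. The same holds for $\mathsf C^\circ$.*

*Proof of Theorems 2 and 3.* See Sections IV-B and V. ∎

Finally, let $C=1$ and consider sequences of $(\ell,0)$-private schemes with $q\to\infty$ and $\Lambda\to1-\ell/k$. Let $\mathsf R$ be the infimum of $\liminf r/H(\mathbf A)$ over these sequences.

**Theorem 4 (Local randomness).** *For $C=1$,*
$$\ell\Big((1-\rho)\frac{N-k+1}{N-\ell}+\frac{\rho}{k-\ell}\Big)\le\mathsf R\le\ell\Big(1-\rho+\frac\rho{k-\ell}\Big).$$

*Proof.* See Sections IV-C and V-C. ∎

With row splitting, $\ell/(k-\ell)$ random symbols per symbol of $\mathbf A$ suffice at the same rate [1]. Our lower bound exceeds this value whenever $N>k\ge\ell+2$ and $D>E$. The ratio tends to $k-\ell$ as $N$ and $D/E$ grow.

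## IV. Converse Proof

Fix an $(\ell,\alpha)$-private scheme. Put $\nu\triangleq1/\Lambda-1$ and $w\triangleq(k-\ell)\nu/\ell$, so that $\Lambda=\Gamma(w)$.

A *pattern* is a tuple $V=(V_s)_{s\in[m]}$ of subspaces of $\mathbb F_q^{1\times C}$. Sums and inclusions of patterns are taken componentwise. Let $|V|=\sum_s\dim V_s$ and $\mathbf A_V=(vA_s)_{s\in[m],v\in V_s}$, and define $\mathbf X_V$ likewise. For $C=1$, a pattern is simply a set of rows.

Let $q^\kappa$ be the number of subspaces of $\mathbb F_q^{1\times C}$. Then $C\log2\le\kappa\le C^2$. For $C=1$ we have $\kappa=\log 2$, which tends to zero as $q\to\infty$. We write $x\lesssim y$ for $x\le y+c_Nm\kappa$.

### A. Rate

**Lemma 1.** *Let $Y$ be a function of $(\mathbf A,R)$. There is a pattern $U$, determined by $(\mathbf A,Y)$, such that*
$$H(\mathbf A_U\mid\mathbf X,Y,\mathbf B,U)\le2m\kappa,\tag{7}$$
$$H(\mathbf X\mid\mathbf A_U,Y,\mathbf B,U)\ge E\cdot\mathbb E[mC-|U|]-2m\kappa.\tag{8}$$

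*Proof.* See Appendix A. ∎

For each nonempty $\mathcal J\subseteq[N]$, let $U^0_{\mathcal J}$ be the pattern obtained with $Y=Y_{\mathcal J}$. Put
$$U_{\mathcal J}\triangleq\sum_{\emptyset\ne\mathcal J'\subseteq\mathcal J}U^0_{\mathcal J'},\qquad\Theta\triangleq(U^0_{\mathcal J})_{\mathcal J}.$$
Then $U_{\mathcal J}$ increases with $\mathcal J$. Moreover, $\Theta$ is a function of $(\mathbf A,R)$ and $H(\Theta)\le2^Nm\kappa$. We write $H^*$ and $I^*$ for entropy and mutual information conditioned on $(\mathbf B,\Theta)$.

**Lemma 2.** *Let $\mathcal J\neq\emptyset$, and let $V\supseteq U_{\mathcal J}$ be a pattern determined by $\Theta$. Then*
$$H^*(\mathbf X\mid\mathbf X_V)\gtrsim E\cdot\mathbb E[mC-|V|],\tag{9}$$
$$H^*(Z_{\mathcal J}\mid\mathbf X_V)\lesssim H^*(Z_{\mathcal J}\mid\mathbf X),\tag{10}$$
$$I(\mathbf A;Y_{\mathcal J})\gtrsim(D-E)\,\mathbb E|U_{\mathcal J}|+I^*(\mathbf X;Z_{\mathcal J}).\tag{11}$$

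*Proof.* With $U=U^0_{\mathcal J}$,
$$\begin{aligned}H^*(\mathbf X\mid Y_{\mathcal J},\mathbf X_V)&\ge H^*(\mathbf X\mid Y_{\mathcal J},\mathbf A_U)-H^*(\mathbf X_V\mid Y_{\mathcal J},\mathbf A_U)\\&\overset{(a)}\gtrsim E\cdot\mathbb E[mC-|U|]-E\cdot\mathbb E[|V|-|U|]\\&=E\cdot\mathbb E[mC-|V|]\\&\overset{(b)}\ge H^*(\mathbf X\mid\mathbf X_V),\end{aligned}$$
where (a) uses (8) for the first term, and both the second term and (b) follow by counting symbols. This proves (9). It also gives $I^*(\mathbf X;Y_{\mathcal J}\mid\mathbf X_V)\lesssim0$, which implies (10).

For (11), let $W=U_{\mathcal J}$ and $\bar E=\mathbb E[\operatorname{rank}B_s]\le E$. We have $H^*(\mathbf A\mid\mathbf X)\ge mC(D-\bar E)-H(\Theta)$. Given $A_sB_s$, each row combination of $A_s$ lies in an affine space of dimension $D-\operatorname{rank}B_s$. Since $W$ is independent of $\mathbf B$, it follows that $H^*(\mathbf A\mid\mathbf X,\mathbf A_W)\le(D-\bar E)\,\mathbb E[mC-|W|]$. Subtracting gives
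$$H^*(\mathbf A_W\mid\mathbf X)\gtrsim(D-E)\,\mathbb E|W|.$$
Summing (7) over the nonempty subsets of $\mathcal J$ gives $H^*(\mathbf A_W\mid\mathbf X,Y_{\mathcal J})\lesssim0$. Now (11) follows from
$$I(\mathbf A;Y_{\mathcal J})=I(\mathbf A;Y_{\mathcal J}\mid\mathbf B)\gtrsim I^*(\mathbf A;Y_{\mathcal J})\ge I^*(\mathbf X;Z_{\mathcal J})+I^*(\mathbf A_W;Y_{\mathcal J}\mid\mathbf X).\qquad∎$$

Define
$$n_j\triangleq\operatorname*{avg}_{|\mathcal J|=j}H^*(Z_{\mathcal J}\mid\mathbf X),\qquad\beta_j\triangleq\operatorname*{avg}_{|\mathcal J|=j}I^*(\mathbf X;Z_{\mathcal J}).$$
For $|\mathcal I|=k$, (2) and (4) give $H(Z_{\mathcal I}\mid\mathbf X,\mathbf B)=H(Z_{\mathcal I}\mid\mathbf B)-H(\mathbf X\mid\mathbf B)\le\nu H(\mathbf X\mid\mathbf B)$. Hence
$$0=n_0\le n_1\le\dots\le n_k\le mCE\,\nu.\tag{12}$$

Column $j+1$ of $B_s$ lies in the span of the earlier columns with probability at most $q^{j-D}$. Thus $\bar E\ge E-\frac1{q-1}\ge E-\log2$, and so $H^*(\mathbf X)\gtrsim mCE$. By (2), $H^*(Z_{\mathcal I})=H^*(\mathbf X)+H^*(Z_{\mathcal I}\mid\mathbf X)$. Han's inequality [15, Section 17.6] says that the average entropy of $j$ out of $k$ variables is at least $j/k$ times their joint entropy. Therefore
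$$n_j+\beta_j\gtrsim\frac jk\,(mCE+n_k),\qquad j\in[k].\tag{13}$$

By (12) and (13), $\beta_\ell\gtrsim\frac\ell k\,mCE(1-w)$. Let $u\triangleq\operatorname{avg}_{|\mathcal L|=\ell}\mathbb E|U_{\mathcal L}|/(mC)$. Averaging (11) and applying (3) yields
$$\alpha\ge(1-\rho)u+\rho\,\frac\ell k\,(1-w)-\frac{c_N\kappa}{CD}.\tag{14}$$

It remains to show that a small download forces $u$ to be large. Fix $a\in[k-1]$ and $j\in[0:a]$. The *$(a,j)$-test sets* of a sequence $(i_1,\dots,i_k)$ of distinct servers are
$$\{i_1,\dots,i_a\}\qquad\text{and}\qquad\{i_1,\dots,i_j,i_h\},\quad h\in[a+1:k].$$
Let $V^{a,j}$ be the sum of $U_{\mathcal T}$ over these sets $\mathcal T$.

**Lemma 3.** *Averaging over the sequences,*
$$E\cdot\operatorname{avg}\mathbb E[mC-|V^{a,j}|]\lesssim(k-a)(n_{j+1}-n_j).\tag{15}$$

*Proof.* Let $\mathcal P\subseteq\mathcal Q\subseteq\mathcal I$ consist of the first $j$, $a$ and $k$ servers of the sequence, and let $V=V^{a,j}$. Then
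$$\begin{aligned}E\cdot\mathbb E[mC-|V|]&\overset{(a)}\lesssim H^*(Z_{\mathcal I}\mid\mathbf X_V)-H^*(Z_{\mathcal I}\mid\mathbf X)\\&\overset{(b)}\le H^*(Z_{\mathcal Q}\mid\mathbf X_V)-H^*(Z_{\mathcal Q}\mid\mathbf X)+\sum_{i\in\mathcal I\setminus\mathcal Q}\Big(H^*(Z_{\mathcal P\cup\{i\}}\mid\mathbf X_V)-H^*(Z_{\mathcal P}\mid\mathbf X_V)\Big)\\&\overset{(c)}\lesssim\sum_{i\in\mathcal I\setminus\mathcal Q}\Big(H^*(Z_{\mathcal P\cup\{i\}}\mid\mathbf X)-H^*(Z_{\mathcal P}\mid\mathbf X)\Big),\end{aligned}$$
where

- (a) is (9), because by (2) the right-hand side equals $H^*(\mathbf X\mid\mathbf X_V)$;
- (b) follows from the chain rule and $\mathcal P\subseteq\mathcal Q\subseteq\mathcal I$;
- (c) applies (10) to every test set and uses $H^*(Z_{\mathcal P}\mid\mathbf X_V)\ge H^*(Z_{\mathcal P}\mid\mathbf X)$.

Averaging gives (15). ∎

Average (15) over $j\in[0:a-1]$. The right-hand side telescopes, and (12) gives
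$$\frac{k-a}{a}\,\nu\ge1-\frac{\operatorname{avg}\mathbb E|V^{a,j}|}{mC}-\frac{c_N\kappa}{CE},\tag{16}$$
where the average is now over both the sequence and $j$.

**Lemma 4.** *Let $\Delta$ be a family of subsets of $[N]$ that is closed under taking subsets. Let $u(\Delta)$ be the fraction of $\ell$-sets outside $\Delta$. Let $w(\Delta)$ be the probability that all $(\ell,j)$-test sets lie in $\Delta$, for a uniform sequence and a uniform $j\in[0:\ell-1]$. Then, for every $t\in[0:N-k]$,*
$$w(\Delta)\ge w_t-\sigma_t\big(u(\Delta)-u_t\big),\qquad\sigma_t\triangleq\frac{w_t-w_{t+1}}{u_{t+1}-u_t}>0.$$

*Proof.* See Appendix B. ∎

*Converse of Theorem 1.* Let $C=1$. Below, $o(1)$ tends to zero as $q\to\infty$, uniformly in $m$ and in the scheme. The family $\Delta_s=\{\mathcal J:(U_{\mathcal J})_s=\{0\}\}$ is closed under taking subsets. By definition $u=\operatorname{avg}_s\mathbb E\,u(\Delta_s)$, and (16) with $a=\ell$ reads
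$$w\ge\operatorname{avg}_s\mathbb E\,w(\Delta_s)-o(1).$$
Lemma 4 therefore gives $u\ge u_t+(w_t-w)/\sigma_t-o(1)$. Substituting in (14),
$$\alpha\ge(1-\rho)\Big(u_t+\frac{w_t-w}{\sigma_t}\Big)+\rho\,\frac\ell k\,(1-w)-o(1).$$
Apart from the error term, the right-hand side is a strictly decreasing affine function of $w$. It equals $\alpha_t$ at $w_t$ and $\alpha_{t+1}$ at $w_{t+1}$. Hence $w\ge\Omega_\rho(\alpha)-o(1)$ for $\alpha\in[\alpha_t,\alpha_{t+1}]$. For $\alpha\ge\alpha^*$ we need only $w\ge0$, which follows from (12). ∎

### B. Several Rows

For $C\ge2$ the error terms in (14) and (16) are at most $c_NC/D$ and $c_NC/E$. The next lemma lets us assume that $E$ is large.

**Lemma 5.** *Replacing $E$ by a multiple $pE\le D$ does not decrease $\mathsf C(\alpha)$.*

*Proof.* Keep the shares, divide each $B_s$ into $p$ blocks of $E$ columns, and answer the $p$ batches separately. The leakage is unchanged. The denominator of (4) grows by a factor of at most $p$, and the numerator grows by a factor that tends to $p$ as $q\to\infty$. ∎

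*Converse of Theorem 2.* Let $\ell=1$. Let $\lambda$ be the distribution of the profile $(\dim(U_{\{i\}})_s)_{i\in[N]}$ for uniform $s$. Then $u=\phi_1(\lambda)$. With $\varepsilon=c_NC/E$, inequality (16) for $a=1$ gives $\phi_k(\lambda)\ge1-w-\varepsilon$.

If $w+\varepsilon<1$, mix $\lambda$ with the zero profile until $\phi_k=1-w-\varepsilon$. By (14), the mixture is feasible in (6) at leakage $\alpha+\varepsilon$. Hence $\Psi_\rho(\alpha+\varepsilon)\le w+\varepsilon$. This bound is trivial if $w+\varepsilon\ge1$.

The function $\Psi_\rho$ is convex and nonincreasing. Since $\phi_1\ge\phi_k/k$, we have $\Psi_\rho(\alpha)\ge1-k\alpha$, with equality at $0$. So $\Psi_\rho$ is $k$-Lipschitz in $\alpha$, and then by (6) also in $\rho$. It follows that
$$\mathsf C(\alpha)\le\Gamma(\Psi_\rho(\alpha))+c_NC/E.$$
This suffices if $E\ge\sqrt{CD}$, and the theorem is trivial if $D<4C$. Otherwise, use Lemma 5 to replace $E$ by a multiple in $[\sqrt{CD},2\sqrt{CD}]$. This changes $\rho$ by at most $2\sqrt{C/D}$. ∎

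*Converse of Theorem 3.* Suppose that $k\nmid C$. For subspaces $W_1,\dots,W_N$ of $\mathbb F_q^{1\times C}$, put
$$v_j=\frac1C\operatorname*{avg}_{|\mathcal J|=j}\dim\sum_{i\in\mathcal J}W_i,\qquad\xi=\Big(v_\ell-\frac\ell k\,v_k\Big)+(1-v_k).$$
By submodularity of dimension, $v_j$ is concave in $j$, so both brackets are nonnegative.

Suppose that both vanish. Then $v_j=j/k$ on $[0:k]$. Any $k$ of the subspaces span $\mathbb F_q^{1\times C}$, so their dimensions sum to at least $C$. These sums have mean $kCv_1=C$, so they all equal $C$. Since $N>k$, every $W_i$ has dimension $C/k$, a contradiction. Thus $\xi>0$. As $\xi$ is a multiple of $1/(kC\,N!)$, we have $\xi\ge1/(kC\,N!)$.

Now assume $\mathsf C(\ell/k)=1$ and $D-E\ge D_0$. If $E<D_0/3$, use Lemma 5 to replace it by a multiple in $[D_0/3,2D_0/3]$. We may thus assume that $E$ and $D-E$ are both at least $D_0/3$.

Take $W_i=(U_{\{i\}})_s$, and let $\bar v_j$ be the mean of $v_j$ over $s$ and $\Theta$. Then $u\ge\bar v_\ell$. Inequality (14), and (16) with $a=1$, give
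$$\bar v_\ell-\frac\ell k\le\frac{Ew+c_NC}{D-E},\qquad1-\bar v_k\le(k-1)\nu+\frac{c_NC}{E}.$$
The mean of $\xi$ is $(\bar v_\ell-\ell/k)+(1+\ell/k)(1-\bar v_k)$. Taking schemes with $\nu\to0$, we obtain $1/(kC\,N!)\le c_NC/D_0$. This is false for large $D_0$. ∎

### C. Local Randomness

Take a sequence of schemes as in Theorem 4 and put $\mu=mE/(k-\ell)$. By (12), $n_k\le\ell\mu+o(m)$. Perfect privacy and (11) give $\beta_\ell=o(m)$. Then (13) gives $n_\ell\ge\frac\ell k(mE+n_\ell)-o(m)$, that is, $n_\ell\ge\ell\mu-o(m)$. So $n_\ell$, $n_{\ell+1}$ and $n_k$ all equal $\ell\mu+o(m)$. A second use of (13) gives
$$\beta_{\ell+1}\ge\mu-o(m).$$

Apply (15) with $a=j=\ell$. It shows that the expected number of indices $s$ such that $V^{\ell,\ell}_s=\{0\}$ for some sequence is $o(m)$. For any other $s$ and any $\ell$-set $\mathcal L$, at most $k-\ell-1$ servers $i\notin\mathcal L$ have $(U_{\mathcal L\cup\{i\}})_s=\{0\}$. Therefore
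$$\operatorname*{avg}_{|\mathcal J|=\ell+1}\mathbb E|U_{\mathcal J}|\ge m\,\frac{N-k+1}{N-\ell}-o(m).$$
By (11), some $(\ell+1)$-set $\mathcal J$ satisfies
$$I(\mathbf A;Y_{\mathcal J})\ge m(D-E)\frac{N-k+1}{N-\ell}+\mu-o(m).$$
For any $\ell$-set $\mathcal L\subset\mathcal J$,
$$r\ge H(Y_{\mathcal L}\mid\mathbf A)\overset{(a)}=H(Y_{\mathcal L})\ge\sum_{i\in\mathcal L}H(Y_i\mid Y_{\mathcal J\setminus\{i\}})\ge\sum_{i\in\mathcal L}I(\mathbf A;Y_i\mid Y_{\mathcal J\setminus\{i\}})\overset{(b)}=\ell\,I(\mathbf A;Y_{\mathcal J}),$$
where (a) and (b) use perfect privacy. Dividing by $H(\mathbf A)=mD$ proves the lower bound of Theorem 4. ∎

## V. Achievability Proof

Each response has two parts. The first is an unmasked combination of the products that the server can compute from leaked data. The second is a ramp share of the combinations that the decoder still lacks.

### A. Coding Scheme

Fix a distribution $\lambda$ on profiles with rational weights, and write $\phi_j=\phi_j(\lambda)$. Choose $m$ and profiles $(d_{i,s})_{i\in[N]}$, $s\in[m]$, whose empirical distribution is $\lambda$ averaged over all permutations of the servers. Repeating the list if necessary, assume that
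$$b\triangleq\frac{mC\phi_k}{k}\qquad\text{and}\qquad e\triangleq\frac{mC(1-\phi_k)}{k-\ell}$$
are integers. These choices do not depend on $q$.

*1) Matrices.* Choose $P_{i,s}\in\mathbb F_q^{d_{i,s}\times C}$ with rows of the form $(1,z,\dots,z^{C-1})$, all with distinct $z$. Let $P_i=\operatorname{diag}(P_{i,1},\dots,P_{i,m})$. Any $j$ of the $P_i$ have joint rank $mC\phi_j$. By submodularity of rank, this is concave in $j$, so it is at least $jb$ for $j\le k$.

Rado's theorem [16] says that a family of subspaces has linearly independent representatives if, for every $h$, any $h$ of its members span dimension at least $h$. Fix a $k$-set $\mathcal I$ and apply the theorem to $b$ copies of the row space of each $P_i$, $i\in\mathcal I$. After completing the representatives to a basis, we obtain matrices $G_i$ with $b$ rows and $Q$ with $(k-\ell)e$ rows such that
$$M_{\mathcal I}\triangleq\begin{bmatrix}(G_iP_i)_{i\in\mathcal I}\\Q\end{bmatrix}\in\mathbb F_q^{mC\times mC}$$
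is invertible. Hence $\prod_{\mathcal I}\det M_{\mathcal I}$ is a nonzero polynomial in the entries of $G_1,\dots,G_N,Q$. Its degree is bounded independently of $q$. For large $q$, one choice therefore makes every $M_{\mathcal I}$ invertible. Divide $Q$ into $e\times C$ blocks $Q_{j,s}$, with $j\in[k-\ell]$ and $s\in[m]$.

*2) Shares.* Write $A_s=[A'_s\ \ A''_s]$, where $A''_s$ has $E$ columns. Let $B'_s$ and $B''_s$ be the matching blocks of rows of $B_s$. We view a batch as the vertical stack of its matrices. Take distinct $x_1,\dots,x_N\in\mathbb F_q$ and independent uniform $R_{j,s}\in\mathbb F_q^{e\times D}$. Define
$$S_{i,s}\triangleq\sum_{j=1}^{\ell}x_i^{j-1}R_{j,s}+\sum_{j=1}^{k-\ell}x_i^{\ell+j-1}Q_{j,s}A_s,$$
$$Y_i\triangleq\big(P_i\mathbf A',\ G_iP_i\mathbf A'',\ (S_{i,s})_{s\in[m]}\big).$$

*3) Responses.* If some $B''_s$ is singular, Server $i$ returns $Y_i$. Otherwise put
$$\hat X_s\triangleq A_sB_s(B''_s)^{-1}=A'_sB'_s(B''_s)^{-1}+A''_s,\tag{17}$$
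and let Server $i$ return
$$Z_i\triangleq\Big(G_iP_i\hat{\mathbf X},\ \sum_{s\in[m]}S_{i,s}B_s(B''_s)^{-1}\Big).$$
By (17), the server can compute the first part from the blocks $P_{i,s}A'_s$ and from $G_iP_i\mathbf A''$.

### B. Analysis of the Coding Scheme

*1) Rate.* The singular case has probability at most $m/(q-1)$, and the length of $Y_i$ does not depend on $q$. Hence $H(Z_i)\le(b+e)E+o(1)$, and
$$\liminf_{q\to\infty}\Lambda\ge\frac{mC}{k(b+e)}=\Gamma(1-\phi_k).$$

*2) Recoverability constraint.* The second parts of the responses are values of a polynomial of degree less than $k$. Its top $k-\ell$ coefficients form $Q\hat{\mathbf X}$. The decoder thus learns $M_{\mathcal I}\hat{\mathbf X}$, then $\hat{\mathbf X}$, and then $A_sB_s=\hat X_sB''_s$. In the same way, any $k$ shares determine $M_{\mathcal I}\mathbf A$ and hence $\mathbf A$. This covers the singular case.

*3) Privacy constraint.* For $|\mathcal L|=\ell$, the matrix $(x_i^{j-1})_{i\in\mathcal L,j\in[\ell]}$ is invertible. So $(S_{i,s})_{i\in\mathcal L,s\in[m]}$ is independent of $\mathbf A$. The other parts of $Y_{\mathcal L}$ are functions of $\mathbf A$ with entropy at most $(D-E)mC\phi_\ell+\ell bE$. Therefore
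$$\frac{I(\mathbf A;Y_{\mathcal L})}{H(\mathbf A)}\le(1-\rho)\phi_\ell+\rho\,\frac\ell k\,\phi_k.$$

*4) Blind decoding.* Give Server $i$ the share $(P_i\mathbf A,(S_{i,s})_s)$ instead, and let it always return $(G_iP_i\mathbf X,\sum_sS_{i,s}B_s)$. The decoder learns $M_{\mathcal I}\mathbf X$ without using $\mathbf B$. The rate bound is unchanged, and the leaked fraction is at most $\phi_\ell$.

*5) Choice of $\lambda$.* Any feasible $\lambda$ in (6) can be approximated by feasible rational ones, by moving a little mass to the zero profile. This proves the lower bounds of Theorem 2. For $C=1$, a profile with $t$ ones has $\phi_\ell=u_t$ and $\phi_k=1-w_t$. Mixing consecutive values of $t$ proves those of Theorem 1. If $k\mid C$, the constant profile $C/k$ has $\phi_\ell=\ell/k$ and $\phi_k=1$. This recovers the rate-one point of [1] and completes Theorem 3.

### C. Local Randomness

For the upper bound of Theorem 4, we combine (17) with cross-subspace alignment [3]. Let $m=k-\ell$, and take distinct $x_1,\dots,x_N,a_1,\dots,a_m\in\mathbb F_q$. With independent uniform masks $R'_{j,s}$ and $R''_j$, Server $i$ receives
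$$T_{i,s}=\frac{A'_s}{x_i-a_s}+\sum_{j=1}^\ell x_i^{j-1}R'_{j,s}\quad(s\in[m]),\qquad T_i=\sum_{s\in[m]}\frac{A''_s}{x_i-a_s}+\sum_{j=1}^\ell x_i^{j-1}R''_j.$$
Any $\ell$ shares are independent of $\mathbf A$, and $r=\ell m(D-E)+\ell E$.

The server returns $T_i+\sum_sT_{i,s}B'_s(B''_s)^{-1}$. This is the value at $x_i$ of $\sum_s\hat X_s/(x-a_s)$ plus a polynomial of degree less than $\ell$. Multiplying by $\prod_s(x-a_s)$ gives a polynomial of degree less than $k$, whose value at $a_s$ determines $\hat X_s$. Any $k$ shares determine $\mathbf A$ by the same argument, so the singular case is handled as before. The rate tends to $1-\ell/k$, and $r/(mD)$ equals the claimed bound. ∎

## VI. Concluding Remarks

Without leakage, a long batch gives the same download rate as row splitting. With leakage, stragglers and $D>E$, this can fail, and Theorem 1 gives the exact loss for single rows when the decoder knows $\mathbf B$.

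Three questions remain open: the full trade-off when $C\ge2$ and $\ell\ge2$, the blind capacity for single rows at finite $D/E$, and the gap in Theorem 4 at finite $N$.

## Appendix A: Proof of Lemma 1

For a pattern $V$ and a realization $(a,y)$ of $(\mathbf A,Y)$, put
$$p_V(a|y)=\Pr[\mathbf A_V=a_V\mid Y=y],\qquad g_V(a,y)=p_V(a|y)\,q^{-E(mC-|V|)}.$$
Let $U=U(a,y)$ maximize $g_V(a,y)$, with ties broken by a fixed rule.

For another batch $a'$, let $V_s$ be the left kernel of $a'_s-a_s$. Then $a'_V=a_V$ and $\Pr[a'\mathbf B=a\mathbf B]=q^{-E(mC-|V|)}$. There are $q^{m\kappa}$ patterns. Grouping the batches $a'$ by their pattern gives
$$\mathbb E_{\mathbf B}\sum_{a'}\Pr[\mathbf A=a'\mid Y=y]\,\mathbf 1\{a'\mathbf B=a\mathbf B\}\le\sum_Vg_V(a,y)\le q^{m\kappa}g_U(a,y).$$
Since $\mathbf B$ is independent of $(\mathbf A,Y)$, the sum over $a'$ is the probability of the value $\mathbf X=a\mathbf B$ given $Y=y$ and $\mathbf B$. Put $L=E\cdot\mathbb E[mC-|U|]$. Then
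$$\begin{aligned}H(\mathbf X\mid Y,\mathbf B,U)&\overset{(a)}\ge H(\mathbf X\mid Y,\mathbf B)-m\kappa\\&\overset{(b)}\ge\mathbb E[-\log p_U(\mathbf A|Y)]+L-2m\kappa\\&\overset{(c)}\ge H(\mathbf A_U\mid Y,\mathbf B,U)+L-2m\kappa,\end{aligned}$$
where

- (a) uses $H(U)\le m\kappa$;
- (b) is Jensen's inequality over $\mathbf B$, combined with the preceding bound;
- (c) uses that cross-entropy is at least entropy, since for each $(V,y)$ the function $p_V(\cdot|y)$ is a distribution on the values of $\mathbf A_V$.

Expanding $H(\mathbf X,\mathbf A_U\mid Y,\mathbf B,U)$ in both orders turns this inequality into
$$H(\mathbf A_U\mid\mathbf X,Y,\mathbf B,U)+\big(L-H(\mathbf X\mid\mathbf A_U,Y,\mathbf B,U)\big)\le2m\kappa.$$
The bracket is nonnegative, because $(\mathbf A_U,\mathbf B,U)$ leaves at most $E(mC-|U|)$ symbols of $\mathbf X$ undetermined. Both (7) and (8) follow. ∎

## Appendix B: Proof of Lemma 4

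Put $n=N-t-1$, so that $n\ge k-1\ge\ell$. Let $\mathcal F$ be the set of sequences $(i_1,\dots,i_\ell)$ of distinct servers that form a member of $\Delta$. Put
$$F=|\mathcal F|=(1-u(\Delta))\,(N)_\ell,\qquad G=w(\Delta)\,(N)_k.$$
We must show that $(F,G)$ lies on or above the line through $\big((n)_\ell,(n)_k\big)$ and $\big((n+1)_\ell,(n+1)_k\big)$.

For a sequence in $\mathcal F$ and $j\in[0:\ell-1]$, let $x_j$ be the number of servers $i\in[N]$ with $\{i_1,\dots,i_j\}\cup\{i\}\in\Delta$. Since $\Delta$ is closed under subsets, these servers include $i_1,\dots,i_\ell$, and
$$x_0\ge x_1\ge\dots\ge x_{\ell-1}\ge\ell.$$
With $\gamma(x)=(x-\ell)_{k-\ell}$, counting the choices of $i_{\ell+1},\dots,i_k$ gives
$$G=\frac1\ell\sum_{\mathcal F}\sum_{j=0}^{\ell-1}\gamma(x_j).\tag{18}$$

Now draw a random sequence, choosing $i_{j+1}$ uniformly among the $x_j-j$ new servers that keep it in $\Delta$, and stopping if there is none. The probabilities of the outcomes in $\mathcal F$ sum to at most one:
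$$\sum_{\mathcal F}\prod_{j=0}^{\ell-1}\frac1{x_j-j}\le1.\tag{19}$$

For a sequence in $\mathcal F$, put $y=n+1-\sum_j(x_j-n)$. We claim that
$$y\prod_{j=0}^{\ell-1}(x_j-j)\le(n+1)_{\ell+1}.\tag{20}$$
This is clear if $y\le0$. Otherwise sort the $\ell+1$ factors as $z_0\ge\dots\ge z_\ell>0$, and put $\delta_h=z_h-(n+1-h)$. The definition of $y$ gives $\sum_h\delta_h=0$.

The integers $x_j-j$ are distinct, so at most one consecutive pair of the $z_h$ is equal. The integer sequence $(\delta_h)$ is therefore nonincreasing, except for at most one increase by $1$. In particular, no positive $\delta_h$ comes after a negative one. The weights $1/(n+1-h)$ increase with $h$, so
$$\sum_{h=0}^\ell\ln\frac{z_h}{n+1-h}\le\sum_{h=0}^\ell\frac{\delta_h}{n+1-h}\le0.$$
This proves (20).

By (19) and (20), $\sum_{\mathcal F}y\le(n+1)_{\ell+1}=(n+1)\,(n)_\ell$. Equivalently,
$$\sum_{\mathcal F}\sum_{j=0}^{\ell-1}(x_j-n)\ge(n+1)\big(F-(n)_\ell\big).\tag{21}$$

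On the integers $x\ge\ell$, the increments of $\gamma$ are nonnegative and nondecreasing. Hence $\gamma(x)\ge\gamma(n)+\big(\gamma(n+1)-\gamma(n)\big)(x-n)$. Inserting this in (18) and using (21), we obtain
$$G\ge\gamma(n)F+\big(\gamma(n+1)-\gamma(n)\big)\frac{n+1}{\ell}\big(F-(n)_\ell\big).$$
The right-hand side is affine in $F$. At $F=(n)_\ell$ it equals $(n)_k$. At $F=(n+1)_\ell$ it equals $(n+1)_k$, because $\frac{n+1}\ell\big((n+1)_\ell-(n)_\ell\big)=(n+1)_\ell$. ∎
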